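# SELF-INTERSECTIONS OF OPTIMAL A PRIORI TOURS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Let each of $n$ points in the Euclidean plane require a visit independently with a fixed probability $p$, $0<p<1$. The Probabilistic Traveling Salesman Problem (PTSP) asks for a tour whose expected length is least when absent points are skipped. Jaillet showed that such a tour follows the convex hull if the points are in convex position, and that otherwise it may intersect itself. We show that an optimal tour can contain $\Omega(n)$ arcs that cross pairwise. More precisely, suppose the ratio of the largest distance to the smallest is at most $\Delta$, where $\Delta$ exceeds a suitable constant times $\sqrt n$. Then the largest possible number of crossings is $\Theta(n\min\{n,\log(\Delta^2/n)\})$. For $n$ uniform random points in a square, an optimal tour has $\Theta(n)$ crossings on average. With probability tending to one, every crossing-free tour of these points is worse than optimal by a constant factor. Finally, by adding interior points, one can force the vertices of a convex polygon to be visited in any prescribed order. All constants depend on $p$.

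---

A shortest tour through points in the plane never crosses itself, and it meets the vertices of the convex hull in their natural order (Flood 1956). Much of our intuition about the Euclidean Traveling Salesman Problem (TSP) rests on these facts. A planner who sees a crossing in a route concludes that the route can be improved.

Now suppose that the route is fixed in advance, and that each day the driver skips the customers who need no visit. This is the PTSP of Jaillet (1985, 1988). Lemma 3 of his 1988 paper states that the hull order remains optimal when all points lie on the hull, and it gives five points whose optimal tour intersects itself. One might hope that this is a small exception. Perhaps crossings are always few, or vanish when $p$ is close to 1, or can be removed at negligible cost on ordinary instances. We show that each of these hopes is false for every fixed $p\in(0,1)$.

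Later work has mostly concerned the value of the optimum. Bounds and limit theorems are due to Bertsimas, Jaillet and Odoni (1990), Bertsimas and Howell (1993) and Jaillet (1993). Approximation algorithms include those of Shmoys and Talwar (2008) and Blauth et al. (2023). Bowler, Fink and Ball (2003) study the shape of good tours by simulation and scaling arguments. We know of no earlier result on how the number of crossings grows with $n$.

Several of our tools have deterministic ancestors. Lemma 1 is a counterpart of the packing property of shortest tours (see de Berg et al. 2023). Dense chains of points were used to constrain tours by Papadimitriou (1977), and our parity argument is that of the postman problem (Edmonds and Johnson 1973). From Frieze and Pegden (2017) we take the method of finding isolated configurations in a random set, and the device of placing three clusters on an equilateral triangle. The new difficulty is that a local change to an a priori tour alters the probabilities of arcs to arbitrarily distant nodes.

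Section 1 fixes the notation. Section 2 limits the number of arcs of comparable length near one place. Section 3 constructs a configuration in which an arc must pass over another node, and Section 4 nests copies of it to force crossings. Section 5 derives the three main theorems, and Section 6 lists open questions.

## 1. Notation and Assumptions

Throughout, $N$ is a set of $n$ nodes in the plane, $|xy|$ is Euclidean distance, and $0$ is the origin. We fix $p\in(0,1)$ and put $q=1-p$. Constants may depend on $p$.

In Jaillet's terminology, a *white* node is present with probability $p$, independently of the others, and a *black* node is always present. In our theorems all nodes are white and distinct. Black and coincident nodes appear only in the constructions.

For a tour $t$, let $L_t$ be the length of the closed polygon that visits the present nodes in the order of $t$. A tour is *optimal* if it minimizes $E[L_t]$. We write $tp$ for an optimal tour and $t1$ for a shortest tour through all nodes.

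The *arcs* of $t$ are the segments between its consecutive nodes. Two arcs *cross* if they have exactly one common point and it is interior to both. A *crossing* is such a pair of arcs. The *spread* of $N$ is its diameter divided by its smallest distance. The total length of a drawn graph $H$ is $|H|$.

We use two facts without comment: deleting a node never lengthens a tour, and moving a node by $\varepsilon$ changes its length by at most $2\varepsilon$.

Put $D(y,x,z)=|yx|+|xz|-|yz|$. If $y$ and $z$ are at distance at least $r$ from $x$ and subtend an angle of at most $120^\circ$ there, then

$$D(y,x,z)\ge(2-\sqrt3)r\ge r/4. \tag{1}$$

Indeed, sliding $y$ and $z$ toward $x$ until they are at distance $r$ does not increase $D$.

## 2. The Density of Arcs in an Optimal Tour

**Lemma 1.** *There is a constant $C$ such that, for every optimal tour and every $\ell>0$, a disk of radius $2\ell$ meets at most $C$ arcs with lengths in $[\ell,2\ell)$.*

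**Proof.** Take $\ell=1$, a large integer $r$ and a small $\varepsilon>0$. If enough such arcs meet the disk, the pigeonhole principle gives two of them, $(u_1,v_1)$ and $(u_2,v_2)$, with $|u_1u_2|,|v_1v_2|\le\varepsilon$ and

$$t=(u_1,v_1,P,u_2,v_2,Q),$$

where the sequences $P$ and $Q$ each have at least $r$ nodes. Move $u_2$ to $u=u_1$ and $v_2$ to $v=v_1$. Afterwards no tour improves on $t$ by more than $8\varepsilon$.

Let $\bar P$ be the reverse of $P$. We compare $t$ with five tours:

$$\begin{aligned}
t^0&=(u_1,u_2,\bar P,v_1,v_2,Q),\\
t^1&=(u_1,u_2,v_1,v_2,P,Q), & t^2&=(P,u_1,u_2,v_1,v_2,Q),\\
t^3&=(u_1,u_2,P,v_1,v_2,Q), & t^4&=(v_1,v_2,P,u_1,u_2,Q).
\end{aligned}$$

Give them weights $p^2,\theta,\theta,1-\theta,1-\theta$, where $\theta=(2-p)^{-2}$. The weights sum to less than 3. If $Z$ is the weighted sum of the differences $L_{t^i}-L_t$, then $E[Z]\ge-24\varepsilon$.

Condition on the present nodes of $P$ and $Q$. With probability at most $2q^r$, one of these sequences has no present node. In that case, moving $v_1,v_2$ to $u$ makes all six lengths equal and changes each by at most 8. Hence $Z\le48$.

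Otherwise, let $A_1$ be the last present node of $Q$ and $B_1$ the first of $P$. Let $A_2$ be the last of $P$ and $B_2$ the first of $Q$. Put

$$e=\sum_{i=1}^2\big(|A_iu|+|uv|+|vB_i|-|A_iB_i|\big),\qquad
s=\sum_{i=1}^2\big(D(A_i,u,B_i)+D(A_i,v,B_i)\big).$$

Let $x,x_0,\dots,x_4$ be the conditional expected lengths of the six tours, less the length of $(P,Q)$. With $p'=1-q^2$,

$$x=p^2e+pqs,\qquad x_1+x_2=p'^2e+p'(1-p')s,\qquad x_3+x_4=p's.$$

Since $\theta p'^2=p^2$ and $p'-p^2=2pq$,

$$\theta(x_1+x_2)+(1-\theta)(x_3+x_4)=2x-p^2e.$$

Making all four special nodes present gives $x_0\le e-2|uv|\le e-2$. As $x\ge0$, the conditional expectation of $Z$ is at most $p^2(e-2)-p^2e=-2p^2$. Thus

$$-24\varepsilon\le E[Z]\le-2p^2(1-2q^r)+96q^r,$$

which is false for large $r$ and small $\varepsilon$. ∎

Say that an arc has *class* $i$ if its length lies in $[2^i,2^{i+1})$. In an optimal tour, let $n_i$ count the arcs of class $i$, and let $n_{ij}$ count the crossings between classes $i\le j$. An arc of class $i$ lies in one disk of radius $2^{j+1}$, and an arc of class $j$ is covered by $2^{j-i}$ disks of radius $2^{i+1}$. Applying Lemma 1 to these disks, and to a covering of $N$, gives

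$$n_{ij}=O\big(\min\{n_i,\,2^{j-i}n_j\}\big),\qquad n_j=O\big(4^{-j}\operatorname{diam}(N)^2\big). \tag{2}$$

## 3. Forcing an Arc to Pass Over a Node

Suppose an arc crosses a dense chain of nodes. In the TSP we can reconnect the two strands near the crossing point. In the PTSP the place where the driver crosses the chain may vary from day to day, and then no single place of reconnection suits all days. We exploit this with one white node.

### 3.1. Tours Through Dense Chains

Let $\Gamma$ be a finite plane graph with straight edges and no isolated vertices. A *$\delta$-sample* of $\Gamma$ is a finite subset that contains the vertices and cuts the edges into pieces of length at most $\delta$. An arc is a *jump* if no single edge of $\Gamma$ contains both its ends.

**Lemma 2.** *Fix $\Gamma$, a finite set $W$ disjoint from $\Gamma$, and $\Lambda,\eta>0$. The following holds for all small $\delta$. Let $H$ be a connected graph of length at most $\Lambda$ whose nodes are a $\delta$-sample together with a subset of $W$. Then there is a multigraph $J$, consisting of all jumps of $H$ and some pieces of $\Gamma$, such that*

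$$|J|\le|H|-|\Gamma|+\eta .$$

*A node has odd degree in $J$ if and only if it has odd degree in exactly one of $H$ and $\Gamma$.*

The proof is in the Appendix. We combine the lemma with a standard decomposition. Suppose the odd nodes of $J$ are those that occur an odd number of times in a list of terminals. Then $J$ splits into arc-disjoint simple paths, possibly trivial, that pair up the list, together with cycles.

### 3.2. The Configuration

Put $a=(-3,-1)$, $w=(-1,0)$, $b=(1,0)$ and $R=250$. Let $\Gamma$ consist of the polygonal path

$$b,\ (2,0),\ (2,2),\ 0,\ (-3,3),\ a,$$

the two segments from $(2,2)$ to $(4R,\pm3R)$, and the two segments from $(-3,3)$ to $(-2R,\pm3R)$. The four distant points are the *corners* of a square of side $6R$ that contains $\Gamma$. The graph $\Gamma$ is a tree whose odd vertices are $a$, $b$ and the corners. Its two edges at $0$ form a right angle.

Let $G$ consist of a black $\delta$-sample of $\Gamma$ and the white node $w$. Let $E_a$ and $E_b$ be the sets of nodes within distance $1/2$ of $a$ and of $b$. The set $E_b$ lies on the ray $\{(x,0):x\ge1\}$, so every arc from $w$ to $E_b$ passes through $0$.

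A tour that reaches $G$ from far away pays an almost linear charge for its points of entry and exit. Accordingly, fix vectors $u,v$ of norm at most 1. Define the *value* of a path from $f$ to $l$ as

$$\langle u,f\rangle+\text{length}+\langle v,l\rangle. \tag{3}$$

Deleting a node does not increase the value, and moving one by $\varepsilon$ changes it by at most $2\varepsilon$. For a linear order $\pi$ of $G$, let $F_0(\pi)$ and $F_1(\pi)$ be its values with $w$ absent and present. Put $F=qF_0+pF_1$.

**Lemma 3.** *The sample and a number $\eta>0$ can be chosen so that, for all such $u,v$, every order $\pi$ with $F(\pi)\le\min F+\eta$ has these properties:*

*(i) $w$ has one neighbor in $E_a$ and one in $E_b$, and no arc joins $E_a$ to $E_b$;*

*(ii) $0$ has two neighbors, each lying on an edge of $\Gamma$ at $0$.*

**Proof.** Let $V$ be the minimum of $\langle u,z_1\rangle+\langle v,z_2\rangle+|z_3z_4|$ over all labelings $z_1,\dots,z_4$ of the corners. Put

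$$\ell_0=|ab|=\sqrt{17},\qquad \ell_1=|aw|+|wb|=2+\sqrt5,\qquad \mu_i=|\Gamma|+V+\ell_i.$$

For a minimizing labeling, the graph $\Gamma+z_3z_4+aw+wb$ has an Euler trail from $z_1$ to $z_2$. Deleting repeated nodes gives an order with $F_i\le\mu_i$ for both $i$. Hence $\min F\le q\mu_0+p\mu_1$.

A *linkage* consists of two points $f,l$ of the square and three polygonal paths that pair up $f$, $l$ and the corners. Its value is given by (3), using the total length. The Appendix verifies the following:

$$\text{every linkage has value}\ge V,\text{ and value}\ge V+25\text{ if it passes through }0. \tag{4}$$

Let $\eta\le1$ be small, and suppose $F_i(\pi)\le\mu_i+1$. Let $H$ be the path of present nodes, with ends $f,l$. Its length is bounded by an absolute constant. For a fine enough sample, Lemma 2 therefore gives $J$ with

$$|J|+\langle u,f\rangle+\langle v,l\rangle\le F_i(\pi)-|\Gamma|+\eta\le V+7.$$

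Split $J$ into cycles and four paths that pair up $a,b,f,l$ and the corners.

If $a$ were not paired with $b$, joining their paths through $a,0,b$ would give a linkage through $0$ of value at most $V+12$, contrary to (4). So one path $P_i$ joins $a$ to $b$, and the other three form a linkage. This linkage stays more than 5 from $0$, since otherwise a round trip to $0$ would again contradict (4). In particular, neither $0$ nor $w$ is an end of $H$. Moreover,

$$|P_i|+|\text{cycles}|\le\ell_i+(F_i(\pi)-\mu_i)+\eta. \tag{5}$$

When $i=1$, both arcs at $w$ are jumps of length at least $1/\sqrt2$. If $P_1$ avoids $w$, the left side of (5) is at least $\ell_0+\sqrt2>\ell_1+1$. In every case, then, the left side is at least $\ell_i$. Thus $F_i(\pi)\ge\mu_i-\eta$. This conclusion is trivial when $F_i(\pi)>\mu_i+1$, so it holds for all orders.

Now let $F(\pi)\le\min F+\eta$. Then $F_i(\pi)\le\mu_i+2\eta/(pq)$ for both $i$, so (5) applies with right side $\ell_i+O(\eta)$. As $\eta\to0$, the following hold uniformly in $u,v,\pi$ and the sample:

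- $P_0$ lies within $o(1)$ of the segment $ab$.
- $P_1$ passes through $w$, and its two parts lie within $o(1)$ of the segments $aw$ and $wb$.
- The cycles have length $o(1)$, so every jump of length at least 1 with an end within distance 5 of $0$ belongs to $P_i$.

The segment $aw$ meets $\Gamma$ only in $a$, and $wb$ meets it only in $0$ and $b$. So one neighbor $x$ of $w$ is near $a$, and the other neighbor $y$ is near $0$ or $b$. When $w$ is absent, $xy$ is a jump and must belong to $P_0$. Since $0$ is not on the segment $ab$, the node $y$ is near $b$.

An arc of $\pi$ from $E_a$ to $E_b$ would be a jump in one of the two parts of $P_1$. But the first part avoids $E_b$ and the second avoids $E_a$. This proves (i).

The node $0$ is not adjacent to $w$, so it keeps its two neighbors when $w$ is absent. A jump at $0$ has length at least 1 and would belong to $P_0$, which avoids $0$. This proves (ii). ∎

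We fix this $G$ and $\eta$ for the next section.

## 4. Forcing Crossings in an Arbitrary Instance

All nodes of $N$ are white again. A *run* of $X\subseteq N$ is a maximal stretch of the tour within $X$. The nodes just before and after a run *flank* it.

Call $t$ *$\varepsilon$-stable at $X$* if $E[L_{t'}]\ge E[L_t]-\varepsilon$ for every tour $t'$ with at most $5|X|$ arcs not in $t$. Stability passes to subsets of $X$ and to larger $\varepsilon$. An optimal tour is stable at every set.

### 4.1. Isolated Sets

**Lemma 4.** *Suppose $X$ lies within $\varepsilon$ of $0$ and can be traversed by a path of length at most $\varepsilon$. Suppose all other nodes are at distance at least $100\varepsilon/p^5$ from $0$, and $t$ is $\varepsilon$-stable at $X$. Then $X$ has at most two runs. If it has two, the nodes flanking either run subtend an angle greater than $120^\circ$ at $0$.*

**Proof.** Let $x,x'$ lie in different runs. Deleting the rest of $X$ leaves a tour $(x,P,x',Q)$ with $P,Q$ nonempty. Let $y$ be the last node of $Q$, and let $z,y'$ be the first and last nodes of $P$.

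Use square brackets for expected tour length, with $0$ standing for a black node at the origin. Put $h_0=[P,Q]$ and $h_2=[0,P,0,Q]$. Let $g\le h_2$ be the least expected length obtainable by inserting one $0$ into $(P,Q)$. Let $\beta\ge p$ be the probability that $X$ has a present node.

In each realization, keep $x$ and $x'$ if both are present, and otherwise keep one present node of $X$ if there is one. Delete the rest of $X$, and move the kept nodes to $0$. This gives

$$E[L_t]\ge(1-\beta)h_0+\beta g+p^2(h_2-g)-4\varepsilon.$$

Take either $(P,Q)$ or $(\bar P,Q)$, and choose a position in it. Let $h_0'$ be its expected length, and $h'$ its expected length with $0$ inserted there. Inserting all of $X$ there along the short path gives expected length at most $(1-\beta)h_0'+\beta h'+3\varepsilon$. The resulting tour has at most $2|X|+3$ arcs not in $t$. By stability,

$$p^2(h_2-g)\le(1-\beta)(h_0'-h_0)+\beta(h'-g)+8\varepsilon. \tag{6}$$

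The best position in $(P,Q)$ yields $h_2-g\le8\varepsilon/p^2$. Deleting the first $0$ from $(0,P,0,Q)$ saves at least $p^2D(y,0,z)$ in expectation. Hence $D(y,0,z)\le8\varepsilon/p^4$.

Next take $h_0'=[\bar P,Q]$ and $h'=[\bar P,0,Q]$. The tours $(0,\bar P,0,Q)$ and $(0,P,0,Q)$ always have equal lengths, so

$$h'\le h_2-p^2D(y,0,y').$$

We also have $h_0'-h_0\le2(h_2-g)$. Indeed, if $P$ or $Q$ has no present node, reversing $P$ costs nothing. Otherwise it costs at most the saving from deleting both zeros of $(0,P,0,Q)$, which then equals the sum of the savings from deleting each zero alone. Each of these savings is always nonnegative and has expectation at most $h_2-g$.

Substitution in (6) gives $p^3D(y,0,y')\le2(h_2-g)+8\varepsilon$, so $D(y,0,y')\le24\varepsilon/p^5$.

By (1), both the pair $y,z$ and the pair $y,y'$ subtend more than $120^\circ$. With three runs, the three preceding nodes would pairwise subtend more than $120^\circ$, which is impossible. ∎

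### 4.2. Towers

Let $k$ be a large integer, $\lambda\le1/10$ a small positive number, and $d\ge2$. Let $\varphi_j$ be rotation about $0$ by $j\pi/d$, followed by scaling by $\lambda^j$.

The *tower of depth $d$* has levels $0,\dots,d$. For $j<d$, level $j$ has one node at $\varphi_j(w)$ and $k$ nodes at $\varphi_j(x)$ for each $x\in G\setminus\{0,w\}$. Level $d$ has $k$ nodes at $0$.

Put $\tau=\lambda^{2d}$. A *copy* of a configuration is obtained by translating it and then moving each node by at most $\tau$. The translate of $0$ is its *center*.

**Lemma 5.** *The constants $k,\lambda$ can be chosen so that the following holds for all $d\ge2$. Let $X\subset N$ be a copy of the tower. Suppose $N\setminus X$ has at least $k$ nodes, all at distance at least $1/\lambda$ from the center. If $t$ is $\tau$-stable at $X$ and visits $X$ in one run, then $t$ has $d$ pairwise crossing arcs with ends in $X$.*

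**Proof.** Put the center at $0$, and let $X_j$ be the union of levels $j,\dots,d$. Assume that $X_j$ is one run, where $j<d$. We show that $X_{j+1}$ is one run, and we find an arc of level $j$ that passes over it.

Apply $\varphi_j^{-1}$. Below, $O(\cdot)$ is independent of $k,\lambda,d,j$ and $N$. The term $o(1)$ tends to zero with $\lambda$ for fixed $k$, uniformly in $d,j$ and $N$.

After rescaling, the displacements and the stability tolerance are at most $\lambda^{d-j}$. Nodes of level $i\ge j$ have norm $O(\lambda^{i-j})$, so $X_{j+1}$ can be traversed by a path of length $O(k\lambda)$. Nodes outside $X_j$ have norm $\Omega(1/\lambda)$.

The *cluster* of $x\in G\setminus\{0,w\}$ is the corresponding set of $k$ nodes on level $j$. The cluster of $0$ is $X_{j+1}$. There are $m=|G|-1$ clusters.

*Reduction to a path problem.* Given that some node outside $X_j$ is present, let $A$ be the last such node before the run and $A'$ the first after it. Let $u$ and $v$ be the conditional expectations of $-A/|A|$ and $-A'/|A'|$. For an order $\sigma$ of $X_j$, let $\Phi(\sigma)$ be the expectation of the value (3) of its present nodes, taken as zero if there are none.

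For $f\in X_j$ we have $|Af|=|A|-\langle A/|A|,f\rangle+O(\lambda)$, and likewise for $A'$. Presence inside and outside $X_j$ is independent, and all outside nodes are absent with probability at most $q^k$. So if the run is given the order $\sigma$, the expected tour length is

$$\Phi(\sigma)+O(q^k)+o(1)$$

plus a term independent of $\sigma$.

Take an order minimizing $F$, and replace each black node by a short path through its cluster. Some cluster is entirely absent with probability at most $mq^k$, so this order has $\Phi\le\min F+O(q^k)+o(1)$. By stability, the order $\sigma$ used by $t$ satisfies

$$\Phi(\sigma)\le\min F+O(q^k)+o(1). \tag{7}$$

*Transversals.* A *transversal* consists of $w$ and one node from each cluster. Through $\sigma$ it induces an order of $G$. We claim that every such order satisfies the hypothesis of Lemma 3.

Suppose one does not. Reduce the cluster of $0$ to $k$ nodes, retaining the node of this transversal. When every cluster has a present node, keep a uniformly chosen present node of each. The resulting transversal is uniform among $k^m$ possibilities and independent of the presence of $w$. Since deletion does not increase (3), and all values are at least $-O(1)$,

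$$\Phi(\sigma)\ge\min F+\eta k^{-m}-O(q^k)-o(1).$$

As $k^mq^k\to0$, this contradicts (7) if we first choose $k$ large and then $\lambda$ small. The claim follows.

*The next level is one run.* By Lemma 3(ii), no run of $X_{j+1}$ is at an end of $\sigma$. A node flanking such a run is adjacent to the representative of $0$ in some transversal. It therefore represents a node on one of the two edges of $\Gamma$ at $0$. The two flanking nodes thus subtend at most $90^\circ+o(1)$. For small $\lambda$, Lemma 4 applies to $X_{j+1}$ with $\varepsilon=O(k\lambda)$, and it shows that there is only one run.

*The arc at $w$.* By Lemma 3(i), $w$ has a predecessor $y$ and a successor $z$ in $\sigma$. We claim that one of them represents a node of $E_b$. If they lie in different clusters, this follows from a transversal containing both.

If they lie in the same cluster, it is the cluster of a node of $E_a\cup E_b$. Suppose that node is in $E_a$. In a transversal containing $z$, the predecessor of $w$ then represents a node of $E_b$. Exchanging $z$ for $y$ produces an arc from $E_b$ to $E_a$, contrary to Lemma 3(i). This proves the claim.

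*Crossings.* Return to the original scale, and let $e_j$ be the unit vector at angle $j\pi/d$. By induction, for each $j<d$ there is an arc whose ends are within $\tau$ of $-\lambda^je_j$ and $\xi_j\lambda^je_j$, for some $\xi_j\ge1$. With $r=\lambda^d$, this arc contains a segment $s_j$ whose ends are within $\tau$ of $\pm re_j$.

We have $\tau\le r/(10d)$. Inside the disk of radius $r+\tau$, the line of $s_j$ stays within $2\tau$ of the axis $\mathbb Re_j$. For $i\ne j$, the ends of $s_i$ lie on opposite sides of that axis, at distance at least $r\sin(\pi/d)-\tau>2\tau$. So the line of each segment separates the ends of every other, and the segments cross pairwise. ∎

### 4.3. Three Towers

**Lemma 6.** *There are constants $C_0,\rho$ and, for each $d\ge2$, a configuration $U_d$ of at most $C_0d$ nodes with the following properties. Every copy of $U_d$ lies within $\rho/2$ of its center. If $U\subseteq N$ is such a copy, all other nodes are at distance at least $\rho$ from its center, and $t$ is $\tau$-stable at $U$, then $t$ has $d$ pairwise crossing arcs with ends in $U$.*

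**Proof.** There is $\varepsilon_0\ge1$, independent of $d$, such that every copy of a tower lies within $\varepsilon_0$ of its center and can be traversed by a path of length at most $\varepsilon_0$. Let $U_d$ consist of three towers centered at the vertices of an equilateral triangle with centroid $0$ and side

$$s=\varepsilon_0+\max\{1/\lambda,\,100\varepsilon_0/p^5\}.$$

Put $\rho=300s/p^5$. Lemma 4 applies to each tower with $\varepsilon=\varepsilon_0$, and to $U$ with $\varepsilon=3s$.

Suppose each tower has two runs. Seen from the center of one tower, any two nodes of the other towers subtend less than $120^\circ$. By Lemma 4, none of the six runs is flanked on both sides by nodes of $U$. So $U\ne N$, and each run of $U$ contains at most two of the six. Then $U$ has at least three runs, contrary to Lemma 4.

Some tower is therefore a single run, and Lemma 5 applies to it. ∎

## 5. Properties of Optimal Tours in the Plane

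### 5.1. The Largest Number of Crossings

**Theorem 1.** *For each $p\in(0,1)$ there are $c,C>0$ such that the following hold whenever $n\ge C$ and $\Delta\ge C\sqrt n$. Put $M=n\min\{n,\log(\Delta^2/n)\}$.*

*(i) An optimal tour of $n$ points with spread at most $\Delta$ has at most $CM$ crossings.*

*(ii) There are $n$ points, no three collinear and with spread at most $\Delta$, all of whose optimal tours have at least $cM$ crossings.*

*(iii) There are $n$ points, no three collinear, all of whose optimal tours contain at least $cn$ pairwise crossing arcs.*

**Proof.** For (i), scale the smallest distance to 1. By (2), the number of crossings is

$$\sum_{0\le i\le j}n_{ij}=O\Big(\sum_{j\ge0}\min\{n,\Delta^22^{-j}\}\Big)=O\big(n\log(\Delta^2/n)\big).$$

It is also at most $n^2$.

For (ii) and (iii), let $2\le d\le n/C_0$. Take a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ grid of spacing $3\rho$. Center $\lfloor n/(C_0d)\rfloor$ translates of $U_d$ at distinct grid points, and put the remaining nodes at distinct unused grid points.

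Move the nodes one at a time, each by at most $\tau$. Keep each at distance at least $\tau/(C_0d)$ from the earlier nodes, and off all lines through two of them. This is possible because the forbidden part of the available disk has area less than $\pi\tau^2$. The spread is then at most $\sqrt n\,e^{C_1d}$ for a constant $C_1$.

By Lemma 6, an optimal tour has $d$ pairwise crossing arcs in each copy. This gives at least $nd/(8C_0)$ crossings. For (ii), take $d=\lfloor\min\{n/C_0,\ C_1^{-1}\log(\Delta/\sqrt n)\}\rfloor$, which is at least 2 if $C$ is large. For (iii), take $d=\lfloor n/C_0\rfloor$. ∎

**Comment.** With spread at most $n^\alpha$, for a fixed $\alpha>1/2$, the maximum is $\Theta(n\log n)$. Quadratically many crossings are possible, but they require exponential spread.

### 5.2. Random Points

In the next theorem, $E[L_t]$ still averages only over the presence of the nodes.

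**Theorem 2.** *For each $p\in(0,1)$ there are $c,C>0$ such that the following hold for $n$ independent uniform points in a square.*

*(i) With probability tending to 1 as $n\to\infty$, every tour $t$ with fewer than $cn$ crossings satisfies $E[L_t]\ge(1+c)E[L_{tp}]$. In particular, every optimal tour then has at least $cn$ crossings, and $E[L_{t1}]\ge(1+c)E[L_{tp}]$.*

*(ii) The mean number of crossings of an optimal tour is at most $Cn$.*

**Proof.** Scale the square to area $n$, and pack it with $\Omega(n)$ square cells of side $2\rho$. Call a cell *marked* if its points form a copy of $U_2$ centered at the center of the cell.

Choose disjoint small disks, one within $\tau=\lambda^4$ of each node of $U_2$. The probability that each disk receives exactly one point, and the rest of the cell none, has a positive limit. So the mean number of marked cells is $\Omega(n)$. Moving one point changes this number by at most 2. By the bounded differences inequality, a deviation of $x$ from the mean has probability at most $2e^{-x^2/(2n)}$ (McDiarmid 1989). With probability tending to 1, there are therefore at least $c_1n$ marked cells, for a constant $c_1>0$.

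Call a marked cell *clean* if no two arcs with all their ends in it cross. A tour $t$ with fewer than $c_1n/2$ crossings has at least $c_1n/2$ clean cells.

As long as a clean cell exists, Lemma 6 shows that the current tour is not $\lambda^4$-stable at its points. We can then save more than $\lambda^4$ by introducing at most $10C_0$ new arcs. Each new arc spoils at most one clean cell, so at least $c_1n/(20C_0)$ such steps are possible. Hence

$$E[L_t]-E[L_{tp}]\ge\frac{c_1\lambda^4}{20C_0}\,n.$$

Any $n$ points in a square of area $n$ have a tour of length $O(n)$ (Few 1955), so $E[L_{tp}]=O(n)$. Since $t1$ has no crossings, (i) follows.

For (ii), the mean of $n_i$ is $O(n4^{-|i|})$. For $i\ge0$ this follows from (2). For $i<0$ it follows by counting the pairs of points at distance less than $2^{i+1}$. Bounding the minimum in (2) by the geometric mean, we find that $n_{ij}$ has mean

$$O\big(n2^{(j-i)/2-|i|-|j|}\big)=O\big(n2^{-(|i|+|j|)/2}\big).$$

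The sum over all integers $i\le j$ is $O(n)$. ∎

**Comments**

1. Theorem 2 of Jaillet (1988) bounds the relative error of $t1$ by $(1-p)/p$, for prime $n$ when all nodes are white. No bound tending to zero with $n$ can replace it, even for uniform random points.
2. On such points, no heuristic that always returns a simple polygon is asymptotically optimal, whatever its running time.

### 5.3. The Order of the Convex Hull

**Theorem 3.** *Let $p\in(0,1)$, and let $z_1,\dots,z_h$ be the vertices of a convex polygon, listed in any order. One can add finitely many interior points so that every optimal tour visits $z_1,\dots,z_h$ in this cyclic order or its reverse.*

**Proof.** Assume $h\ge4$. Draw a closed polygonal curve through $z_1,\dots,z_h$, otherwise interior to the polygon. Arrange that its only self-intersections are $g$ distinct points, at each of which two sides cross. By adding curls, arrange also that each portion between consecutive $z_i$ crosses itself.

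At the $i$th crossing point, delete from one side an open segment $a_ib_i$ of length $\gamma$ centered there. Take $\gamma$ so small that the crossing points are more than $4g\gamma$ apart, and no vertex or third side comes within $\gamma$ of one. What remains is a plane graph $\Gamma$ made of $g$ disjoint paths, which we call *strands*. Each strand contains at most one $z_i$.

Put a white node $w_i$ near $(3a_i+b_i)/4$ but off the line $a_ib_i$. Let $W$ be the set of these nodes, and put $\xi=\sum_iD(a_i,w_i,b_i)$. By placing the nodes close enough, we ensure the following:

- $\xi$ is less than $\gamma/2$, and less than the distance from any $w_i$ to $\Gamma$ or to another $w_j$.
- The segment $a_iw_i$ meets $\Gamma$ only in $a_i$.
- The segment $w_ib_i$ meets $\Gamma$ in $b_i$ and in one other point $c_i$, which is off the segment $a_ib_i$.

Add a black $\delta$-sample of $\Gamma$, fine enough for Lemma 2 with a small $\eta\le\xi/2$. For $S\subseteq W$ put

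$$\ell(S)=g\gamma+\sum_{w_i\in S}D(a_i,w_i,b_i).$$

The tour that follows the curve, with $w_i$ between $a_i$ and $b_i$, has length $|\Gamma|+\ell(S)$ when the present white nodes are $S$.

Suppose a tour has length $L\le|\Gamma|+\ell(S)+\xi/2$ on $S$. Lemma 2 gives $J$ with

$$|J|\le L-|\Gamma|+\eta\le g\gamma+2\xi,$$

whose odd nodes are the $a_i$ and $b_i$. This is too short to connect two different gaps. So $J$ splits into paths $P_i$ from $a_i$ to $b_i$ and cycles of total length at most $2\xi$. The two arcs at any $w_i\in S$ have total length more than $2\xi$, so they lie on $P_i$. Hence $|J|\ge\ell(S)$.

Every tour therefore has length at least $|\Gamma|+\ell(S)-\eta$ on every $S$. Each $S$ has positive probability, so an optimal tour has length $|\Gamma|+\ell(S)+o(1)$ on every $S$ as $\eta\to0$.

Taking $S=W$ shows that one neighbor $x_i$ of $w_i$ is near $a_i$, and the other neighbor $y_i$ is near $b_i$ or $c_i$. For $S=\varnothing$, the jump $x_iy_i$ must lie on $P_i$, which stays near the segment $a_ib_i$. So $y_i$ is near $b_i$. These $g$ jumps account for all but $o(1)$ of $|J|$. For small $\eta$, no other arc of the black tour joins different strands. The strands, and hence the $z_i$, are visited in the required order.

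It remains to remove the black nodes. Let there be $m$ of them, let $F^*$ be the optimal expected length, and let every nonoptimal tour have expected length at least $F^*+\eta'$, where $\eta'>0$. Replace each black node by $k'$ coincident white nodes. The new optimum is at most $F^*$.

A transversal now consists of $W$ and one node of each cluster. If a tour has a nonoptimal transversal, choosing random representatives as in Lemma 5 bounds its expected length below by

$$(1-mq^{k'})\big(F^*+\eta'k'^{-m}\big).$$

This exceeds $F^*$ for large $k'$. So every transversal of an optimal tour visits the $z_i$ in the required order.

Finally, keep one node at each $z_i$ and move all other nodes slightly to distinct interior points. There are finitely many tours, so a small enough movement creates no new optimal tour. ∎

## 6. Conclusion

For every fixed $p\in(0,1)$, both classical geometric properties of the TSP fail for the PTSP. A constant fraction of all pairs of arcs can cross, and the hull can be visited in any order. The packing property of Lemma 1 survives, and it accounts for the number of crossings up to a constant factor, both in the worst case and for random points.

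We have not determined how the constants depend on $p$, and those in our lower bounds are very small. In particular, Theorem 2 does not estimate the practical loss from forbidding crossings. It would be useful to know this loss, the least number of points that permits a crossing as $p\to1$, and which results extend to Jaillet's general node-invariant distributions.

## Appendix

### Proof of Lemma 2

Subdivide each arc of $H$ that is not a jump into pieces of $\Gamma$. Call a piece *missed* if no such arc uses it, and let $\mu$ be the total length of the missed pieces. Add two copies of each missed piece, and then remove one copy of every piece. The result $J$ contains all jumps, has the required parities, and has length $|H|-|\Gamma|+2\mu$.

Let $\Gamma$ have $\nu$ edges. For small $r>0$, the *core* of an edge is its part at distance at least $r$ from both ends. Let $\kappa>0$ be a lower bound on the distance from any core to the other edges and to $W$.

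Consider the nonempty set of nodes between two consecutive missed pieces in a core. Since $H$ is connected, some arc leaves this set. That arc must be a jump of length at least $\kappa$. There are at most $\Lambda/\kappa$ such jumps, each with two ends, so the cores contain at most $\nu+2\Lambda/\kappa$ missed pieces. Thus

$$\mu\le2\nu(r+\delta)+\delta(\nu+2\Lambda/\kappa).$$

Choosing first $r$ and then $\delta$ makes $2\mu\le\eta$. ∎

### End of the Proof of Lemma 3

We prove (4). Since $|u|\le1$, the length of a path from $f$ to $x$, plus $\langle u,f\rangle$, is at least $\langle u,x\rangle$. The same holds for $l$ and $v$. So the value is at least $V$ if $f$ and $l$ are paired with corners.

If $f$ is paired with $l$, the value is at least $12R+\langle u+v,f\rangle$. This is at least $12R+\langle u+v,z\rangle$ for some corner $z$. For a corner $z'$ adjacent to $z$, that quantity is at least $6R+\langle u,z\rangle+\langle v,z'\rangle\ge V$.

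The two corners adjacent to any corner $z'$ have midpoint $(R,0)$, so one of them has inner product at most $R$ with $u$. Hence

$$V\le7R+\langle v,z'\rangle\quad\text{for every corner }z'. \tag{A.1}$$

Averaging over $z'$ gives $V\le8R$. Now suppose that one path of the linkage passes through $0$. There are three cases.

1. It joins two corners $z,z'$. Straightening it gives another linkage and saves at least $D(z,0,z')$. The least of the six possible values is $(5+\sqrt{13}-6\sqrt2)R>R/10=25$.
2. It joins $f$ to a corner $z$. Then $l$ is paired with a corner $z'$, and the value is at least $|z|+\langle v,z'\rangle+6R$. Since $|z|\ge3R$, this is at least $V+2R$ by (A.1). The case of $l$ is symmetric.
3. It joins $f$ to $l$. Then the value is at least $12R\ge V+4R$. ∎
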